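\documentclass[12pt]{article}
\usepackage[hmargin=2.5cm,vmargin=3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sinc}{sinc}

\title{Geometric and Insertion Feature Maps for\\
Quantum Error Mitigation without Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric and insertion feature maps for Clifford Data Regression were designed by analogy with zero noise extrapolation, a method that needs no training data. This work asks whether they can also do without it. An $n$-qubit circuit suffers depolarizing noise of unknown strength at most $p_0$, and the ideal value of a Pauli observable must be estimated with an error $\epsilon$ that is a small fixed fraction of $p_0$. For the geometric map, which repeats the circuit, $\Theta(4^n)$ consecutive powers are necessary and sufficient when the features are exact. With finite sampling, the optimal worst-case number of shots $T$ satisfies
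\[
\ln T=\Theta\big(4^n(p_0+1/n)+\ln(1/p_0)\big).
\]
The cost is therefore doubly exponential at every noise level, and the order of its exponent stops improving at $p_0\approx 1/n$. For the insertion map, a layer of single-qubit rotations inside the circuit can leave the ideal value undetermined. A layer at the input determines it, and the optimal number of shots is $3^n/\epsilon^2$ up to logarithmic factors.
\end{abstract}

\section{Introduction}

Quantum error mitigation (QEM) estimates the ideal expectation value $f(U)=\bra{0}U^\dagger OU\ket{0}$ of a circuit $U$ from runs on a noisy device. Every QEM method needs some source of information about the noise. Probabilistic error cancellation uses a noise model \cite{temme}. Zero noise extrapolation (ZNE) runs the same computation at amplified noise levels \cite{temme,li}. Clifford Data Regression (CDR) and its successors use training circuits whose ideal values can be computed classically \cite{czarnik,lowe,nil}. Training rests on the assumption that these circuits suffer the same noise as the target.

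P\'erez-Guijarro, Pag\`es-Zamora and Fonollosa \cite{source} proposed two feature maps for CDR. The \emph{geometric} map records the noisy values of $U,U^2,\dots,U^J$. The \emph{insertion} map records the noisy values obtained after adding a layer of single-qubit rotations to $U$. Both are motivated by the extrapolation principle of ZNE, but both are used only with a training set. In the simulations of \cite{source} the geometric map brings little benefit, which is attributed there to the noise accumulated by the higher powers.

Repeating a circuit amplifies its noise by a known factor, and it requires neither the inverse circuit nor control of individual gates. It is thus natural to ask whether these features can calibrate the noise of the target by themselves. For a rotation of one qubit they can: the noisy values form a damped sinusoid, and the damping rate gives the noise. For $n$ qubits, however, the noise must be separated from the apparent damping produced by many interfering frequencies.

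We answer this question for the depolarizing model that motivates CDR. Our main result determines the logarithm of the optimal number of shots for the geometric map, up to a constant factor, jointly in the number of qubits and the noise level. The number of shots is doubly exponential in $n$, however weak the noise is. We then show that insertion at the input reduces it to about $3^n/\epsilon^2$, and that this is optimal.

Earlier lower bounds for QEM \cite{takagi,tsubouchi,quek}, including Theorem~2 of \cite{source}, quantify how noise destroys distinguishability. They hold even when the noise is known. In our setting, known noise is removed with $O(\epsilon^{-2})$ shots, so such bounds cannot exceed that order. The cost found here comes entirely from not knowing one noise parameter.

Section \ref{sec:framework} defines the problem. Section \ref{sec:maps} reviews related approaches and studies when exact features determine $f(U)$. Section \ref{sec:performance} gives the number of shots, and Section \ref{sec:conclusions} concludes. The longer proofs are in the appendices.

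\section{General Framework}\label{sec:framework}

Throughout, $n\ge4$, and $\ket0$ is the all-zero state. The observable $O$ is a fixed Pauli string other than the identity. We call it \emph{diagonal} if it contains only $I$ and $Z$. The number $f_0=\bra0O\ket0$ equals $1$ in that case and $0$ otherwise.

As in Section 3.1 of \cite{source}, the noisy implementation of $U$ is
\begin{equation}\label{noise}
\tilde{\mathcal U}(\rho)=q\,U\rho U^\dagger+(1-q)\frac{I}{2^n},\qquad q=1-p .
\end{equation}
The parameter $p\in[0,p_0]$ is unknown, while the bound $p_0\in(0,1/2]$ is known. Inserted rotations are noiseless. A \emph{shot} runs one perturbed circuit on $\ket0$ and records the outcome $\pm1$ of measuring $O$. A feature is the empirical mean of the shots of one perturbed circuit.

Following the information-theoretic analysis of \cite{source}, an estimator $\hat f$ is an arbitrary function of the recorded data and has no other access to $U$. The difference is that there is no training set. An estimator is \emph{$\epsilon$-accurate} if
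\begin{equation}
\mathbb P\big(|\hat f-f(U)|\le\epsilon\big)\ge 2/3\qquad\text{for every unitary $U$ and every }p\in[0,p_0].
\end{equation}
Its cost is the total number of shots $T$, whatever the lengths of the circuits.

The unmitigated value $qf(U)$ is already within $p_0$ of $f(U)$. We are therefore interested in errors $\epsilon=\kappa p_0$, where $\kappa$ is a small constant.

\section{Feature Maps without a Training Set}\label{sec:maps}

\subsection{Noise estimation in prior works}

If a training circuit $W$ with $f(W)=1$ has the same parameter $p$ as the target, its noisy value is $q$. CDR then needs $O(\epsilon^{-2})$ shots. Without training, $q$ can be inferred from the purity of the output state \cite{vovrosh} or from the unitarity of the channel. The latter can be estimated with $O(2^{n/2}\epsilon^{-2})$ runs and no ancillas \cite{unitarity}. That protocol uses global random unitaries and reads all $n$ qubits, so it lies outside the framework above.

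Repetition is used in \cite{helsen,gu} to estimate the eigenvalues of a noisy gate by fitting exponentials, and in \cite{ghosh} to test a specified unitary under depolarizing noise. Wolf and P\'erez-Garc\'ia \cite{wolf} relate the linear recurrences of an observed time series to the squared dimension of the system. Part (i) of Theorem \ref{thm:exact} below is an instance of this classical Prony-type argument.

Recovering closely spaced frequencies from noisy samples is exponentially ill-conditioned \cite{moitra}. This does not settle our problem, which asks for no frequency, but only for a damping rate shared by all of them. We are not aware of earlier matching bounds for that task.

\subsection{Geometric Feature Map}

The $j$th geometric feature has expected value
\begin{equation}\label{yj}
y_j=\Tr\big(O\,\tilde{\mathcal U}^j(\ket0\bra0)\big)=q^j g(j,U),\qquad g(j,U)=\bra0U^{-j}OU^j\ket0 .
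\end{equation}
Call $(a_j)_{j\in\mathbb Z}$ a \emph{$D$-term signal} if $|a_j|\le1$ for all $j\in\mathbb Z$, and $a_j=\sum_r c_ru_r^j$ for at most $D$ distinct numbers $u_r$ of modulus one. By the spectral decomposition of $U$, the sequence $g(\cdot,U)$ is a $4^n$-term signal.

\begin{theorem}\label{thm:exact}
Let $R=2^{n-2}(2^{n-2}-1)$.
\begin{enumerate}[(i)]
\item If $J\ge2\cdot4^n$, the values $y_1,\dots,y_J$ determine $f(U)$.
\item For every $f\in[-1,1]$ there is a circuit $U_f$ with $\mathrm{poly}(n)$ gates such that
\begin{equation}\label{comb}
g(j,U_f)=\begin{cases}f_0&\text{if }j\equiv0\pmod R,\\ f&\text{if }j\equiv1\pmod R,\\0&\text{otherwise.}\end{cases}
\end{equation}
Consequently, if $J<R$, no function of $y_1,\dots,y_J$ has worst-case error below $p_0/2$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:exact}.\end{proof}

Thus repetition does allow extrapolation to zero noise, but it takes $\Theta(4^n)$ powers. For the circuits $U_f$, the powers $2,\dots,R-1$ say nothing about $f$ even on a noiseless device.

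\subsection{Insertion Feature Map}\label{sec:insertion}

The insertion map splits the circuit as $U=U_2U_1$ and runs $U_2VU_1$, where $V$ is a layer of single-qubit rotations. In \cite{source} the layers are powers of one fixed layer. We allow the axes and angles to vary freely between features. Even with this freedom, the position of the layer matters.

\begin{proposition}\label{prop:interior}
Suppose that $U_1$ prepares $(\ket{00}+\ket{11})/\sqrt2$ on the first two qubits. Then no function of the exact insertion features has worst-case error below $p_0/2$ over all $U_2$ and $p$.
\end{proposition}
\begin{proof}
The operator $fZ_1Z_2+\sqrt{1-f^2}\,X_1$ is traceless and squares to $I$, so it equals $U_2^\dagger OU_2$ for some $U_2$. Then $f(U)=f$. After any layer $V$ the first qubit is maximally mixed, so $X_1$ contributes nothing. All features therefore depend on $(q,f)$ only through $qf$. The pairs $(1-p_0,1)$ and $(1,1-p_0)$ give the same features.
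\end{proof}

The situation changes when the layer is at the input, that is, when $U_1=I$. A random product input weights the square of a Pauli component of $U^\dagger OU$ by $3^{-w}$, where $w$ is the size of its support \cite{hcp}. The following design makes all these weights equal.

A \emph{probe} is drawn as follows, independently for each qubit $i$. Choose an axis $P_i\in\{X,Y,Z\}$ uniformly. With probability $1/3$, declare the qubit \emph{frozen} and fix a uniform sign $b_i$. Otherwise declare it \emph{active}.

To take one shot with a given probe, draw fresh uniform signs $b_i$ for the active qubits, and use $V$ to prepare $\bigotimes_i(I+b_iP_i)/2$. Run $\tilde{\mathcal U}$, measure $O$, and multiply the outcome by the signs of the active qubits. Let $\mu$ be the mean of the result, conditioned on the probe.

\begin{proposition}\label{prop:identity}
For every unitary $U$, the average over probes satisfies $\E[\mu^2]=3^{-n}q^2$.
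\end{proposition}
\begin{proof}
We have $\mu=q\Tr(U^\dagger OU\bigotimes_iB_i)$, where $B_i=(I+b_iP_i)/2$ for a frozen qubit and $B_i=P_i/2$ for an active one. For $P,P'\in\{I,X,Y,Z\}$,
\[
\E\big[\Tr(PB_i)\Tr(P'B_i)\big]=\delta_{PP'}/3 .
\]
Indeed, $\Tr(B_i)^2$ is the indicator that the qubit is frozen, and $\Tr(PB_i)^2$ is the indicator that $P_i=P$ when $P\neq I$. The mixed terms vanish identically or after averaging $b_i$. Expanding $U^\dagger OU=\sum_Po_PP$ in Pauli strings gives $\E[\mu^2]=3^{-n}q^2\sum_Po_P^2$. The last sum is $1$ because $O^2=I$.
\end{proof}

\section{Performance Analysis}\label{sec:performance}

\subsection{Number of shots for the geometric map}

Let $T_{\rm geo}$ be the least cost of an $\epsilon$-accurate estimator based on geometric features. Any powers $j\ge1$ may be used, and they may be chosen adaptively.

\begin{theorem}\label{thm:geo}
There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $n\ge4$, $0<p_0\le1/2$, and $\epsilon=\kappa p_0$ with $0<\kappa\le\kappa_0$.
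\begin{enumerate}[(i)]
\item For every $O$,
\begin{equation}
\ln T_{\rm geo}\le\frac C\kappa\left[4^n\Big(p_0+\frac1n\Big)+\ln\frac1{p_0}\right].
\end{equation}
This is achieved with $O(4^n/\kappa)$ powers that are fixed in advance.
\item If $O$ is not diagonal,
\begin{equation}
\ln T_{\rm geo}\ge c\left[4^n\Big(p_0+\frac1n\Big)+\ln\frac1{p_0}\right].
\end{equation}
If $O$ is diagonal, the same bound holds without the term $1/n$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices \ref{app:upper} and \ref{app:lower}.\end{proof}

For fixed $\kappa$, the bounds match for non-diagonal observables at every noise level, and for all observables when $p_0\ge1/n$. Lowering the noise reduces the exponent proportionally until $p_0$ reaches about $1/n$. Below that point the worst-case exponent remains at least of order $4^n/n$. The term $4^np_0$ of the lower bound is attained by the polynomial-size circuits of Theorem \ref{thm:exact}.

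The crossover has the following informal explanation. Damping of strength $p_0$ blurs the frequency circle into about $1/p_0$ cells. To hide the damping rate up to precision $e^{-L}$, a signal needs about $L$ frequencies in every cell that it occupies. It can occupy the whole circle, as in \eqref{comb}. It can also occupy a shorter arc, but boundedness of the signal forces that arc to contain about $\ln L$ cells. With $4^n$ frequencies available, this gives $4^n\approx L\min\{1/p_0,\ln L\}$.

\subsection{Number of shots for the insertion map}

Let $T_{\rm ins}$ be the least cost of an $\epsilon$-accurate estimator whose shots run $\tilde{\mathcal U}$ once, after a layer of single-qubit rotations. As in any feature map, the layers are chosen before the data are seen, possibly at random.

\begin{theorem}\label{thm:ins}
There are absolute constants $c,C>0$ such that, for every $O$ and $0<\epsilon\le p_0/12$,
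\begin{equation}
c\,\frac{3^n}{\epsilon^2}\le T_{\rm ins}\le C\,\frac{3^n}{\epsilon^2}\Big(n+\ln\frac1\epsilon\Big)^3 .
\end{equation}
If the layers are chosen adaptively, $c\,3^n$ shots are still necessary.
\end{theorem}
\begin{proof}See Appendix \ref{app:ins}.\end{proof}

The upper bound uses only that the noise multiplies the expectation of $O$ by a factor $q\in[1/2,1]$. It therefore also holds when $U$ is followed by an unknown Pauli channel whose eigenvalue at $O$ is at least $1/2$. Table \ref{tab} collects the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}\hline
Available data & Worst-case number of shots\\\hline\hline
Training circuits with the noise of the target & $O(\epsilon^{-2})$\\\hline
Insertion at the input & $\tilde\Theta(3^n\epsilon^{-2})$\\\hline
Geometric features & $\exp\Theta\big(4^n(p_0+1/n)+\ln(1/p_0)\big)$\\\hline
Insertion inside the circuit & no finite number\\\hline
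\end{tabular}
\caption{Cost of error $\epsilon=\kappa p_0$ for small fixed $\kappa$, in the worst case over circuits and Pauli observables. The tilde hides powers of $\ln(3^n/\epsilon)$.}\label{tab}
\end{table}

\section{Conclusions}\label{sec:conclusions}

Under depolarizing noise, the geometric features and the features obtained by insertion at the input each determine the ideal value without a training set. Their costs are doubly and singly exponential in the number of qubits, respectively. For the geometric map, the obstacle persists at arbitrarily weak noise, because a unitary evolution can imitate damping to doubly exponential precision.

Three cases are not settled here. For diagonal observables and $p_0\ll1/n$, the two bounds of Theorem \ref{thm:geo} do not match in general. Our bounds concern the worst case, and typical circuits may be much cheaper. Finally, we do not know whether inserting single-qubit layers between repeated copies of the circuit can lower the base $3$ in Theorem \ref{thm:ins}.

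\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

The following standard dilation lets us work with any Hermitian contraction in place of $O$.

\begin{lemma}\label{lem:embed}
On a space of dimension at most $2^{n-1}$, let $Y$ be unitary, let $A$ be Hermitian with $\|A\|\le1$, and let $\ket\psi$ be a unit vector with $\bra\psi A\ket\psi=f_0$. Then there is an $n$-qubit unitary $U$ such that $g(j,U)=\bra\psi Y^{-j}AY^j\ket\psi$ for all $j\in\mathbb Z$.
\end{lemma}
\begin{proof}
Enlarge the space to $n-1$ qubits, extending $A$ by zero and $Y$ by the identity. Add one qubit and put
\[
\hat O=Z\otimes A+X\otimes\sqrt{I-A^2},\qquad \ket{\hat\psi}=\ket0\ket\psi .
\]
Both $\hat O$ and $O$ are traceless and square to $I$, so their eigenspaces have equal dimensions. Since $\bra{\hat\psi}\hat O\ket{\hat\psi}=f_0$, the vectors $\ket{\hat\psi}$ and $\ket0$ have equal weights on corresponding eigenspaces. Hence some unitary $Q$ satisfies $Q\hat OQ^\dagger=O$ and $Q\ket{\hat\psi}=\ket0$. Take $U=Q(I\otimes Y)Q^\dagger$.
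\end{proof}

\emph{Part (i).} Suppose that $(U,q)$ and $(U',q')$ give the same $y_1,\dots,y_J$. If $q=q'$, the first feature gives $f(U)=f(U')$. Otherwise, $q^jg(j,U)-q'^jg(j,U')$ is a combination of at most $2\cdot4^n$ geometric sequences, and the two terms have no ratio in common. It vanishes at $2\cdot4^n$ consecutive integers. By the Vandermonde determinant all its coefficients vanish, so $f(U)=f(U')=0$.

\emph{Part (ii).} We superpose two counters with coprime periods, as in coprime sampling \cite{coprime}. Let $s=2^{n-2}$, and take orthonormal vectors $\ket{e_a}$, $a\in\mathbb Z_s$, and $\ket{e'_b}$, $b\in\mathbb Z_{s-1}$. Let $Y$ increase each index by one, and put
\[
\ket\psi=\frac{\ket{e_0}+\ket{e'_0}}{\sqrt2},\qquad
A=f_0\big(\ket{e_0}\bra{e'_0}+\ket{e'_0}\bra{e_0}\big)+f\big(\ket{e_1}\bra{e'_1}+\ket{e'_1}\bra{e_1}\big).
\]
The expectation of $A$ in $Y^j\ket\psi$ is $f_0$ when both counters read $0$, is $f$ when both read $1$, and is zero otherwise. The Chinese remainder theorem and Lemma \ref{lem:embed} give \eqref{comb}.

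The choices $(q,f)=(1-p_0,1)$ and $(1,1-p_0)$ both produce $y_1=1-p_0$ and $y_2=\dots=y_{R-1}=0$. Any common estimate errs by at least $p_0/2$ on one of them.

It remains to bound the circuit size. Encode $\ket{e_a}=\ket0\ket a$ and $\ket{e'_b}=\ket1\ket b$. Then $Y$ is an increment modulo $s$ followed by one transposition of basis states. The operator $\hat O$ equals $X\otimes I$ outside the span of eight basis states, and this span contains $\ket{\hat\psi}$. A unitary on the span takes $\hat O$ to $X\otimes I$. It can be chosen to take $\ket{\hat\psi}$ to $\ket0\ket{0\cdots0}$ if $f_0=0$, and to $\ket+\ket{0\cdots0}$ if $f_0=1$. A Clifford circuit then completes $Q$. Increments, two-level unitaries and Clifford unitaries all have circuits of size $\mathrm{poly}(n)$ without ancillas (see \cite{barenco} for the first two). \hfill$\square$

\section{Proof of the Upper Bound in Theorem \ref{thm:geo}}\label{app:upper}

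The proof rests on Lemma \ref{lem:separation}, which shows that signals with different damping rates can be very close only if they start near zero.

We use the two-constants theorem in the following form \cite[Section 4.3]{ransford}. Let a function be analytic on a closed strip of width $w$, with modulus at most $M$, and with modulus at most $m\le M$ on a measurable subset $E$ of one boundary line. At a point of the middle line, its modulus is at most $m^\omega M^{1-\omega}$, where
\begin{equation}\label{harmonic}
\omega=\int_E\frac{dx}{2w\cosh(\pi x/w)}
\end{equation}
and $x$ is measured along the boundary from the projection of that point.

\begin{lemma}\label{lem:separation}
Let $D=4^n$, $1/n\le\sigma\le1$ and $0<\theta\le1$. Let $a,a'$ be $D$-term signals, and let $0\le\lambda<\lambda'\le2\sigma$ with $\lambda'-\lambda\ge\theta\sigma$. If
\begin{equation}\label{close}
\sum_{k\ge0}e^{-\sigma k}\big|e^{-\lambda k}a_k-e^{-\lambda'k}a'_k\big|\le\eta:=e^{-600\sigma D/\theta},
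\end{equation}
then $|a'_0|\le\theta$.
\end{lemma}
\begin{proof}
Put $\alpha=\lambda+\sigma$, $\beta=\lambda'+\sigma$ and $w=(\beta-\alpha)/3$. Then $\beta\le3\sigma$ and $\theta/(3n)\le w\le1$. The series
\[
H(z)=\sum_{k\ge0}\big(e^{-\alpha k}a_k-e^{-\beta k}a'_k\big)z^k
\]
defines a rational function that vanishes at infinity. It has at most $2D$ poles, all simple and lying on the circles $|z|=e^\alpha$ and $|z|=e^\beta$. By \eqref{close}, $|H|\le\eta$ on the unit circle.

\emph{A bound between the two circles of poles.} For $|v|>1$ we have $1/(1-v)=-\sum_{k<0}v^k$. Applying this to each term of $a$ gives
\begin{equation}\label{laurent}
H(z)=-\sum_{k<0}e^{-\alpha k}a_kz^k-\sum_{k\ge0}e^{-\beta k}a'_kz^k,\qquad e^\alpha<|z|<e^\beta .
\end{equation}
The signals are bounded by one on all of $\mathbb Z$. Therefore
\begin{equation}\label{apriori}
|H(z)|\le\frac2{1-e^{-w}}\le\frac4w\qquad\text{for }\alpha+w\le\ln|z|\le\beta-w .
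\end{equation}

\emph{A much smaller bound on most of one circle.} For each pole $\zeta$, let $b_\zeta(z)=(1-\bar\zeta z)/(z-\zeta)$. The identity
\[
|1-\bar\zeta z|^2-|z-\zeta|^2=(|\zeta|^2-1)(|z|^2-1)
\]
shows that $|b_\zeta|=1$ on the unit circle and $|b_\zeta|\ge1$ outside it. The function $H/\prod_\zeta b_\zeta$ is analytic for $|z|\ge1$, including at infinity. By the maximum principle,
\[
|H(z)|\le\eta\,e^{u(z)},\qquad u(z):=\sum_\zeta\ln|b_\zeta(z)|\ge0,\qquad |z|\ge1 .
\]
By Jensen's formula, the mean of $\ln|b_\zeta|$ on a circle of radius $r\ge1$ equals $\ln\min\{r,|\zeta|\}\le3\sigma$. So $u$ has mean at most $6\sigma D$ on the circle $\ln|z|=\alpha+w$. By Markov's inequality, $u\le300\sigma D/\theta$ on this circle, except on a set of angles of measure at most $\pi\theta/25$. Outside that set,
\begin{equation}\label{small}
|H(z)|\le e^{-300\sigma D/\theta}.
\end{equation}

\emph{Propagation to a full circle.} Apply the two-constants theorem to $H(e^v)$ on the strip $\alpha+w\le\operatorname{Re}v\le\beta-w$, which has width $w$. Let $E$ be the part of its left boundary where \eqref{small} holds, and fix any point of the middle line. The interval $|x|\le w+\pi\theta/50$ is shorter than $2\pi$, so it meets $E$ in measure at least $2w$. Hence \eqref{harmonic} gives
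\[
\omega\ge\exp\Big(-\pi-\frac{\pi^2\theta}{50w}\Big)\ge\exp\Big(-\pi-\frac{3\pi^2n}{50}\Big)\ge e^{-\pi}2^{-n}.
\]
We combine this with \eqref{apriori} and \eqref{small}, using $\sigma D\ge4^n/n$ and $300e^{-\pi}\ge12$. On the whole circle $\ln|z|=(\alpha+\beta)/2$,
\[
|H(z)|\le\frac{12n}\theta\exp\Big(-\frac{12\cdot2^n}{n\theta}\Big)\le\frac{\theta\,n^3}{6\cdot4^n}\le\theta,
\]
where the second step uses $e^x\ge x^2/2$. By \eqref{laurent}, the mean of $H$ on this circle is $-a'_0$.
\end{proof}

\emph{The estimator.} We sample the powers with a stride that raises the effective noise bound to at least $1/n$. Put
\[
h=\Big\lceil\frac1{np_0}\Big\rceil,\qquad\sigma=hp_0,\qquad\theta=\frac\kappa8 .
\]
Then $1/n\le\sigma\le p_0+1/n\le1$. With $\eta$ as in \eqref{close}, let
\[
K=\big\lceil\sigma^{-1}\ln(8n/\eta)\big\rceil,\qquad\delta=\min\{\eta/(4K),\ \epsilon/8\}.
\]
Estimate each value $x_k:=y_{1+hk}$, $0\le k<K$, with $N=\lceil2\delta^{-2}\ln(6K)\rceil$ shots. Choose any admissible pair $(U',q')$ whose values are all within $\delta$ of the estimates, and output $f(U')$. If there is no such pair, output $0$.

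By Hoeffding's inequality, the true pair is a candidate with probability at least $2/3$. It therefore suffices to show that any two candidates $(U,q)$ and $(U',q')$ satisfy $|f(U)-f(U')|\le\epsilon$. Label them so that $q\ge q'$.

We have $x_k=e^{-\lambda k}a_k$, where $\lambda=-h\ln q\in[0,2\sigma]$ and $a_k=q\,g(1+hk,U)$ is a $4^n$-term signal. The same holds with primes. Condition \eqref{close} is satisfied, because its left side is at most
\[
2\delta K+\frac{2e^{-\sigma K}}{1-e^{-\sigma}}\le\frac\eta2+4ne^{-\sigma K}\le\eta .
\]
By Lemma \ref{lem:separation}, either $\ln(q/q')<\theta p_0$ or $|x'_0|\le\theta$. Since $|x'_0|\le1$ and $\ln(q/q')\le2p_0$ always hold, both cases give $|x'_0|\ln(q/q')\le2\theta p_0$. Using $q,q'\ge1/2$,
\[
|f(U)-f(U')|=\Big|\frac{x_0}q-\frac{x'_0}{q'}\Big|\le2|x_0-x'_0|+2|x'_0|\ln\frac q{q'}\le4\delta+4\theta p_0\le\epsilon .
\]
Finally, $K=O(4^n/\kappa)$ and $\ln(KN)=O(\sigma4^n/\kappa+\ln(1/\epsilon))$. This proves part (i). \hfill$\square$

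\section{Proof of the Lower Bound in Theorem \ref{thm:geo}}\label{app:lower}

Lemma \ref{lem:twopoint} reduces the task to constructing pairs of circuits with close features. The terms $4^np_0$ and $\ln(1/p_0)$ then follow from Theorem \ref{thm:exact}. The term $4^n/n$ requires Lemmas \ref{lem:realize} and \ref{lem:bump}.

\subsection{Auxiliary results}

\begin{lemma}\label{lem:twopoint}
Suppose that two admissible pairs satisfy $|f(U)-f(U')|>2\epsilon$, and $|y_j-y'_j|\le\eta$ for all $j\ge1$. Then $T_{\rm geo}\ge2/(3\eta)$.
\end{lemma}
\begin{proof}
The outcome distributions of one shot differ by at most $\eta/2$ in total variation. Coupling the two experiments shot by shot bounds the distance between their records by $T\eta/2$, even with adaptive choices. An $\epsilon$-accurate estimator needs this distance to be at least $1/3$.
\end{proof}

The next lemma obtains $s^2$ equally spaced frequencies as differences of $2s$ eigenphases, in the manner of a nested array \cite{nested}. The weights in the initial state keep the observable bounded.

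\begin{lemma}\label{lem:realize}
Let $O$ be non-diagonal, $s=2^{n-3}$ and $\nu\in\mathbb R$. For complex numbers $c_0,\dots,c_{s^2-1}$, put
\[
w_a=\Big(s\sum_{b=0}^{s-1}|c_{as+b}|^2\Big)^{1/2},\qquad W=\sum_{a=0}^{s-1}w_a .
\]
If $0<W\le1$, there is an $n$-qubit unitary $U$ such that $g(j,U)=\operatorname{Re}\sum_mc_me^{\ii m\nu j}$ for odd $j$, and $g(j,U)=0$ for even $j$.
\end{lemma}
\begin{proof}
Take orthonormal vectors $\ket{e_a},\ket{e'_b}$ with $0\le a,b<s$. Define $Y\ket{e_a}=e^{-\ii as\nu}\ket{e_a}$ and $Y\ket{e'_b}=e^{\ii b\nu}\ket{e'_b}$. Put
\[
\ket\psi=\sum_a\sqrt{\frac{w_a}{2W}}\ket{e_a}+\sum_b\frac{\ket{e'_b}}{\sqrt{2s}},\qquad
B=\sum_{a:\,w_a>0}\ \sum_b c_{as+b}\sqrt{\frac{sW}{w_a}}\ket{e_a}\bra{e'_b},
\]
and $A=B+B^\dagger$. Then $\bra\psi Y^{-j}AY^j\ket\psi=\operatorname{Re}\sum_mc_me^{\ii m\nu j}$. Moreover,
\[
\|A\|^2=\|B\|^2\le\Tr(B^\dagger B)=\sum_aWw_a=W^2\le1 .
\]
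Apply Lemma \ref{lem:embed} to $Y\otimes X$, $A\otimes\ket1\bra1$ and $\ket\psi\ket0$. The dimension is $4s=2^{n-1}$, and the initial expectation is $0=f_0$.
\end{proof}

We next construct a pulse that decays exponentially while its bandwidth, up to error $e^{-L}$, is only $O(\ln L)$. The use of a product of sinc functions goes back to Ingham \cite{ingham}.

\begin{lemma}\label{lem:bump}
There is an absolute constant $C_0\ge1$ with the following property. For integers $L\ge1$ and $M\ge L(\ln(4L)+2)$, there are a real function $F$ and two functions $G_\pm(t)=\operatorname{Re}\sum_{m=0}^{M-1}c^\pm_me^{\ii\pi mt/L}$ such that
\begin{enumerate}[(i)]
\item $|c^\pm_m|\le(C_0/L)\,e^{-\pi m/L}$ for all $m$;
\item $|G_\pm(t)-e^{\pm t}F(t)|\le C_0e^{-L}$ for $0\le t\le L$;
\item $F(t)\ge3/4$ for $0\le t\le1/6$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $\sinc z=(\sin z)/z$, define the entire functions
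\[
F(z)=e^{-z^2/(2L)}\prod_{k=1}^{4L}\sinc^3(z/k),\qquad F_\pm(z)=e^{\pm z}F(z).
\]
The inequality $\sinc x\ge1-x^2/6$ gives $F(t)\ge1-t^2/2-\pi^2t^2/12$ on $[0,1/6]$. This proves (iii). All implied constants below are absolute. We use
\begin{equation}\label{sinc}
|\sinc(x+\ii y)|\le\cosh(y)\min\{1,1/|x|\},\qquad\cosh y\le\min\{e^{y^2/2},e^{|y|}\}.
\end{equation}

\emph{Decay in time.} Let $z=t+\ii y$ with $|y|\le1$. The product of the factors $\cosh(y/k)$ is $O(1)$. If $|t|\le4L$ and $r=\lfloor|t|\rfloor$, then
\[
\prod_{k=1}^{4L}\min\{1,k/|t|\}\le r!/r^r\le2^{1-r}.
\]
Since $8>e^2$, the cube of this product is $O(e^{-2|t|})$. If $|t|>4L$, the Gaussian factor is $O(e^{-2|t|})$. Thus
\begin{equation}\label{decay}
|F_\pm(t+\ii y)|=O(e^{-|t|})\qquad\text{for }|y|\le1 .
\end{equation}

\emph{Decay in frequency.} Let $\hat F_\pm(\xi)=\int F_\pm(t)e^{-\ii\xi t}dt$. The Gaussian factor allows us to shift the line of integration. A shift by one, together with \eqref{decay}, gives
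\begin{equation}\label{fourier1}
|\hat F_\pm(\xi)|=O(e^{-|\xi|}).
\end{equation}
Next we shift by $L$. By \eqref{sinc}, the product of sinc functions is then at most $e^{\Omega L}$, where $\Omega=3\ln(4L)+3\ge3\sum_{k\le4L}1/k$. The modulus of the remaining factor $e^{-z^2/(2L)\pm z}$ has integral $\sqrt{2\pi L}\,e^L$ along this line. Hence
\begin{equation}\label{fourier2}
|\hat F_\pm(\xi)|\le\sqrt{2\pi L}\;e^{L(1+\Omega-|\xi|)}.
\end{equation}

\emph{Periodization.} Poisson summation gives
\[
\sum_{k\in\mathbb Z}F_\pm(t+2Lk)=\frac1{2L}\sum_{m\in\mathbb Z}\hat F_\pm(\pi m/L)\,e^{\ii\pi mt/L}.
\]
Let $G_\pm$ be the right side restricted to $|m|<M$. Since $F_\pm$ is real on the real line, $G_\pm$ has the required form, and \eqref{fourier1} gives (i). We have $\pi M/L\ge\Omega+3$, so by \eqref{fourier2} the omitted terms add up to $O(e^{-2L})$. For $0\le t\le L$, the terms with $k\ne0$ on the left add up to $O(e^{-L})$ by \eqref{decay}. This proves (ii).
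\end{proof}

\subsection{The three terms of the bound}

Put $\gamma=1/(2C_0)$ and $\kappa_0=\gamma/7$.

\emph{The term $\ln(1/p_0)$.} Take $p=0$ and the circuits of \eqref{comb} with $f=0$ and $f=3\epsilon$. Lemma \ref{lem:twopoint} gives
\begin{equation}\label{term1}
T_{\rm geo}\ge\frac2{9\epsilon}\ge\frac1{p_0}\ge2 .
\end{equation}

\emph{The term $4^np_0$.} Take the circuits of \eqref{comb} with
\[
(q,f)=(1-p_0,\,1)\qquad\text{and}\qquad(q,f)=\Big(1-\frac{p_0}2,\ \frac{1-p_0}{1-p_0/2}\Big).
\]
The ideal values differ by at least $p_0/2>2\epsilon$. The features agree for $1\le j<R$, and have modulus at most $e^{-p_0R/2}$ for $j\ge R$. Hence
\begin{equation}\label{term2}
T_{\rm geo}\ge\tfrac13e^{p_0R/2}.
\end{equation}

\emph{The term $4^n/n$.} Assume that $O$ is not diagonal. Let $s=2^{n-3}$ and $M=s^2$, and let $L$ be the largest integer with $L(\ln(4L)+2)\le M$. For $n$ larger than an absolute constant, $L=\Theta(4^n/n)$ and $L\ge s$. Smaller values of $n$ are covered by \eqref{term1}.

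Put $\tau=p_0/3$. If $\tau<4C_0e^{-L}$, then \eqref{term1} already gives $\ln T_{\rm geo}\ge L-O(1)$. Assume therefore that $\tau\ge4C_0e^{-L}$.

Take $G_\pm$ from Lemma \ref{lem:bump}. For the coefficients $\gamma c^\pm_m$, the quantity $W$ of Lemma \ref{lem:realize} is positive by (ii) and (iii), and it satisfies
\[
W\le\gamma C_0\frac sL\sum_{a\ge0}e^{-\pi as/L}\le\gamma C_0\Big(\frac sL+\frac1\pi\Big)\le1 .
\]
With $\nu=\pi\tau/L$, we obtain unitaries $U_\pm$ such that $g(j,U_\pm)=\gamma G_\pm(\tau j)$ for odd $j$, and $g(j,U_\pm)=0$ for even $j$. Give them the noise factors $q_-=e^{-\tau}$ and $q_+=e^{-3\tau}$. Both are at least $1-p_0$.

For odd $j$ with $\tau j\le L$, both features are within $\gamma C_0e^{-L}$ of $\gamma e^{-2\tau j}F(\tau j)$. For $\tau j>L$, both have modulus at most $e^{-L}$. So corresponding features always differ by at most $2e^{-L}$. On the other hand,
\[
f(U_+)-f(U_-)\ge\gamma\big(2F(\tau)\sinh\tau-2C_0e^{-L}\big)\ge\gamma\tau>2\epsilon .
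\]
Lemma \ref{lem:twopoint} gives $T_{\rm geo}\ge e^L/3$.

Thus $\ln T_{\rm geo}\ge L-O(1)$ in both cases. The additive constants here and in \eqref{term2} can be absorbed because $\ln T_{\rm geo}\ge\ln2$. Averaging the three bounds proves part (ii) for non-diagonal $O$. Bounds \eqref{term1} and \eqref{term2} hold for every $O$, which gives the diagonal case. \hfill$\square$

\section{Proof of Theorem \ref{thm:ins}}\label{app:ins}

\subsection{Upper bound}

The average in Proposition \ref{prop:identity} may come from a few probes with large means or from many with small means. The next lemma handles all such cases at once. It combines multilevel Monte Carlo \cite{giles} with soft thresholding \cite{donoho}. A comparable non-adaptive estimate is used for Pauli tomography in \cite{grewal}.

\begin{lemma}\label{lem:coins}
Suppose that we can draw independent $\pm1$-valued coins and toss each one repeatedly. Assume that the mean $\mu$ of a random coin satisfies $\E[\mu^2]\le\delta\le1$. For $0<\xi\le1/2$, one can estimate $\E[\mu^2]$ within $\xi\delta$, with probability at least $5/6$, using $O\big(\xi^{-2}\delta^{-1}\ln^3(1/(\xi\delta))\big)$ tosses that are scheduled in advance.
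\end{lemma}
\begin{proof}
Fix an integer $K\ge1$, and put $\Lambda=K+\ln(1/\delta)$ and $t_k=\sqrt{2\Lambda/2^k}$ for $0\le k\le K$. For one coin, let $\hat\mu_k$ be the mean of its first $2^k$ tosses, and let
\[
Z_k=\big(\max\{|\hat\mu_k|-t_k,0\}\big)^2\in[0,1].
\]
Note that $Z_0=0$. By Hoeffding's inequality, $|\hat\mu_k-\mu|\le t_k$ except with probability $2e^{-\Lambda}$. On this event $|\mu|-2t_k\le\sqrt{Z_k}\le|\mu|$, so $|Z_k-\mu^2|\le4t_k|\mu|$. Therefore
\[
\E(Z_k-\mu^2)^2\le16t_k^2\delta+2e^{-\Lambda}\le34\Lambda\delta2^{-k},\qquad
\E(Z_k-Z_{k-1})^2\le204\Lambda\delta2^{-k}.
\]
For each $k=1,\dots,K$, average $Z_k-Z_{k-1}$ over $2^{K-k}$ fresh coins, and add these averages. This uses $K2^K$ tosses. The result has mean $\E Z_K$, squared bias at most $34\Lambda\delta2^{-K}$, and variance at most $204K\Lambda\delta2^{-K}$.

Take the least $K$ with $238K\Lambda2^{-K}\le\xi^2\delta/6$. Markov's inequality gives the required accuracy. Both $K$ and $\Lambda$ are $O(\ln(1/(\xi\delta)))$, and $2^K=O(K\Lambda\xi^{-2}\delta^{-1})$.
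\end{proof}

Apply the lemma to the probes of Section \ref{sec:insertion}, with $\delta=3^{-n}$ and $\xi=\epsilon/4$. By Proposition \ref{prop:identity}, this estimates $q^2$ within $\xi$. Clip the estimate to $[1/4,1]$ and let $\hat q$ be its square root, so that $|\hat q-q|\le\xi$.

Another $O(\xi^{-2})$ shots with $V=I$ give an estimate $\hat y$ of $qf(U)$ within $\xi$, with probability at least $5/6$. When both estimates succeed,
\[
\Big|\frac{\hat y}{\hat q}-f(U)\Big|\le\frac{|\hat y-qf(U)|+|q-\hat q|}{\hat q}\le4\xi=\epsilon .
\]

\subsection{Lower bound}

Let $B=(X\otimes X\otimes X+Z\otimes Z\otimes Z)/\sqrt2$ act on qubits $2,3,4$. Its two terms anticommute, so $B^2=I$. In every product state, the Cauchy--Schwarz inequality gives $\langle B\rangle^2\le1/2$.

Let $P$ be uniform in $\{X,Y,Z\}^{\otimes(n-4)}$ and act on the remaining qubits. For every pure product state,
\begin{equation}\label{hidden}
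\E_P\langle P\rangle^2=3^{4-n}.
\end{equation}
The operator $fZ_1+\sqrt{1-f^2}\,X_1\otimes B\otimes P$ is traceless and squares to $I$. It therefore equals $U^\dagger OU$ for some $U$, and this $U$ has $f(U)=f$.

Consider the two hypotheses $q=1$ and $q=1-6\epsilon$, each with $f=1/(2q)$. Both are admissible, and their ideal values differ by at least $3\epsilon$. A shot with a product input has mean
\[
m=\tfrac12\langle Z_1\rangle+b\,\langle X_1\rangle\langle B\rangle\langle P\rangle,\qquad b=\sqrt{q^2-1/4}.
\]
We have $m^2\le1/4+b^2/2\le5/8$, and the two values of $b$ differ by at most $14\epsilon$.

The relative entropy between $\pm1$ variables with means $m$ and $m'$ is at most $(m-m')^2/(1-m'^2)$. For layers chosen in advance, convexity and \eqref{hidden} bound the relative entropy between the two records by
\[
T\cdot\frac83\cdot\frac{(14\epsilon)^2}2\cdot3^{4-n}.
\]
An $\epsilon$-accurate estimator needs total variation distance at least $1/3$. By Pinsker's inequality, the relative entropy must then be at least $2/9$. Hence $T\ge c\,3^n/\epsilon^2$.

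For adaptive layers, consider a reference experiment in which each shot has mean $\langle Z_1\rangle/2$. Its record is independent of $P$. By the chain rule, convexity and \eqref{hidden}, the relative entropy of this record with respect to either hypothesis is at most $T3^{4-n}$. The two hypotheses are therefore within distance $2\sqrt{T3^{4-n}/2}$ of each other, which forces $T\ge3^{n-4}/18$. \hfill$\square$

\end{document}
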